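# An O(n^α)-approximation algorithm for the Multiple Steiner TSP with Order constraints and boundedly many terminals per demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multiple Steiner TSP with Order constraints comes from the design of survivable IP-over-WDM networks. It asks for a cheapest subgraph that contains, for each of $q$ demands, a simple cycle through the terminals of the demand in a prescribed order. We consider arbitrary undirected graphs with $n$ vertices and nonnegative costs, and demands with at most $t$ terminals. For every fixed $t$ and $\alpha>0$, we show that the cycle formulation has integrality gap $O(q^\alpha\operatorname{polylog} n)$, and hence also $O(n^\alpha)$. The proof is a randomized polynomial-time rounding. With the recent shortest disjoint paths algorithm of Zhao and Xiao, it gives an approximation algorithm with the same ratio. The result extends to demands that prescribe any pattern of boundedly many disjoint paths.

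*Keywords:* survivable networks, Steiner TSP, order constraint, approximation algorithm, graph minors.

# 1 Introduction

In an IP-over-WDM network, a protected demand follows two disjoint logical paths. The optical layer must then provide a cycle that visits the corresponding switches in the same order. Borne, Mahjoub and Taktak [3] introduced the problem of installing a cheapest set of optical links that provides such a cycle for every demand. Its complexity, exact algorithms and polyhedra are studied in [3,12,18].

When the number $t$ of terminals per demand is unbounded, deciding whether a single demand can be routed at cost zero contains the disjoint paths problem. No approximation ratio is then possible unless P = NP. For $t=2$, there is a 2-approximation [10]. For fixed $t$, one demand can be routed optimally by the algorithm of Zhao and Xiao [23], so routing the $q$ demands separately gives ratio $q$. For $t\ge4$, we know of no earlier ratio sublinear in $\min(q,n)$ on general graphs. The algorithms for vertex connectivity [6] and for bulk-robust design [5] cover cuts, whereas the obstacle to an ordered cycle can be topological.

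We obtain ratio $O(n^\alpha)$ for every fixed $t$ and $\alpha>0$, on all undirected graphs. The algorithm decomposes a fractional solution recursively. Each step divides the number of demands by an arbitrarily large constant, or lowers their number of terminals, and loses a factor that depends only on $t$. It rests on a structural theorem: the edges that a demand cannot avoid are never spread over many well-connected parts of the graph.

Several ideas come from earlier work. We use irrelevant vertices [20,21], a low-stretch tree made free of charge [15], and random sampling of important separators [19]. Our treatment of high-degree failures is in the spirit of [7]. Separators made of few trees go back to [1], and Section 5.3 is a nonplanar counterpart of linkage combing [14].

Section 2 gives the formulation, the main theorem and the results we quote. Section 3 proves the structural theorem, and Section 4 gives three routines for buying edges. The decomposition step is described in Section 5 and the rounding algorithm in Section 6.

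# 2 Notations and formulation

Let $G=(V,E)$ be an undirected graph with $n$ vertices and costs $c\ge0$, and let $t\ge2$. A *demand of size $t$* is a loopless multigraph $D$ on a subset of $V$, with no isolated vertex, at most $t$ vertices and at most $t$ edges. Its vertices are its *terminals*. A *routing* of $D$ is a subgraph of $G$ that is a subdivision of $D$. If $D$ is a cycle, a routing is a cycle through the terminals in the prescribed order. If $D$ is a matching, a routing is called a *linkage*.

Given a set $K$ of $q$ distinct demands of size $t$, we look for a cheapest edge set containing a routing of each. Note that $q=O(n^t)$. With a variable $x_{D,P}$ for each routing $P$ of $D$, the relaxation is

$$\min\ c\cdot y\quad\text{s.t.}\quad \sum_P x_{D,P}=1,\qquad \sum_{P\ni e}x_{D,P}\le y_e\le 1,\qquad x\ge0\qquad(D\in K,\ e\in E).\tag{1}$$

**Theorem 2.1** *Fix $t$ and $\alpha>0$. There is a constant $C$ and a randomized algorithm with expected polynomial running time that, given a feasible solution $(x,y)$ of (1), returns an edge set of cost $O(q^\alpha\log^Cn)\,c\cdot y$ containing a routing of every demand.*

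**Corollary 2.2** *For fixed $t$ and $\alpha>0$, network design with demands of size $t$ in undirected graphs has a randomized $O(n^\alpha)$-approximation algorithm. This applies in particular to the Multiple Steiner TSP with Order constraints and at most $t$ terminals per demand.*

**Proof.** The separation problem for the dual of (1) asks for a shortest routing under nonnegative lengths. After guessing the edges at the terminals, this is the minimum-sum vertex-disjoint paths problem with at most $t$ pairs, which is polynomial for fixed $t$ [23, Theorem 1]. The ellipsoid method therefore gives an optimum of (1) with polynomial support. Apply Theorem 2.1 with exponent $\alpha/2t$. □

This is our only use of [23].

We write $N(A)$ for the set of neighbours of $A$ outside $A$. A *$K_h$-model* consists of $h$ disjoint, connected, pairwise adjacent *branch sets*. A tangle of order $\theta$ in a graph $Y$ designates a component of $Y-X$ for each $X$ with $|X|<\theta$. We use the following known results.

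**(T1)** [20] The existence of a routing can be tested in polynomial time. Moreover, let $S$ be a vertex set in a graph with a $K_h$-model, where $h\ge2|S|$. Suppose that no separation $(A,B)$ of order less than $|S|$ has $S\subseteq A$ and a branch set in $B\setminus A$. Then, for every partition of $S$, there are disjoint connected subgraphs meeting $S$ exactly in its parts [20, (5.3)].

**(T2)** For all $t,h,m$ there is $\theta$ such that a graph $Y$ with a routing of a demand $D$ of size $t$ and a tangle of order $\theta$ contains one of the following:

- a $K_h$-model such that, whenever $|X|<h$, its branch sets missed by $X$ lie in the designated component;
- a wall $W$ with $m$ rows such that $Y-V(W)$ contains a routing of $D$ and, whenever $|X|<m$, its rows missed by $X$ lie in the designated component.

This combines the grid theorem for tangles [22], the flat wall theorem [16] and the irrelevant vertex theorem [20,21], in its form for whole subwalls [2, Section 5], [11].

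**(T3)** [8] For a connected graph and $c,y\ge0$, one can find a spanning tree $T$ with $\sum_e y_e\,c(T[e])=O(\log^3n)\,c\cdot y$. Here $T[e]$ is the tree path between the ends of $e$.

**(T4)** [4, Theorem 7] Given positive vertex weights of total $w$ and $\xi>0$, one can find a *head* of at most $w/\xi$ vertices with the following property. Each component of the rest either has weight less than $\xi$, or is partitioned into connected sets with weights in $[\xi,3\xi]$.

**(T5)** [13] For $c,y\ge0$ and $\varepsilon>0$, a graph can be partitioned into parts with spanning trees of radius $O(\varepsilon^{-1}\log n)\,c\cdot y$, so that the edges between parts have total $y$-value at most $\varepsilon$.

**(T6)** [17,9] For every $m$, a graph with no $K_h$-model has a random partition into parts of weak diameter $O_h(m)$ such that each ball of radius $m$ lies in one part with probability at least $1/2$.

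**(T7)** (See [19].) Fix a vertex $z$ and consider the connected sets $A$ with $z\notin A\cup N(A)$ and $|N(A)|\le k$. Such a set is *important* if no such set $A'\supsetneq A$ has $|N(A')|\le|N(A)|$. Each vertex lies in at most $4^k$ important sets.

# 3 Essential edges

Fix a demand $D$ of size $t$. An edge of a graph $Y$ is *essential* if every routing of $D$ in $Y$ uses it. Parallel edges are allowed in this section.

Suppose that $Y$ has a $K_h$-model with $h\ge6t$. If $|X|<h$, the branch sets missed by $X$ lie in one component $\Omega(X)$ of $Y-X$. We call $X$ a *blocker* if $\Omega(X)$ contains no terminal. The *weight* of a terminal is its degree in $D$, and other vertices have weight 1. The terminals form a blocker of weight at most $2t$.

**Lemma 3.1** *Let $Y^+$ be obtained from $Y$ by adding edges, and let $P$ be a routing in $Y^+$. Let $X$ be a minimum-weight blocker of $Y$ that is also a blocker of $Y^+$. Let $A$ be the union of the components of $Y^+-X$ that contain terminals. Then $P\cup Y$ contains a routing in which every edge outside $Y$ has an end in $A$.*

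**Proof.** Let $\lambda$ be the weight of $X$, and let $\Omega=\Omega(X)$ in $Y$. Add to $Y[\Omega]$ as many copies of each $x\in X$ as its weight, each adjacent to the neighbours of $x$ in $\Omega$. This graph contains at least $4t\ge2\lambda$ branch sets.

Suppose that a separation of order less than $\lambda$ separates the copies from a branch set, as in (T1). Let $X'$ consist of the vertices of $\Omega$ in the separator and the vertices of $X$ all of whose copies are in the separator. Every path of $Y$ from a terminal to that branch set meets $X'$, at or after its last vertex in $X$. So $X'$ is a lighter blocker, a contradiction. Hence (T1) applies to the copies.

Consider the maximal subpaths of the paths of $P$ formed by edges with no end in $A$. Their ends are in $X$, and a vertex is an end at most as often as its weight. By (T1), we can replace them by internally disjoint paths through $\Omega$. The other edges of $P$ lie within $A\cup X$, so the result is a routing. □

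**Lemma 3.2** *Let $D$ be a matching, and suppose that $Y$ contains a routing and a $K_{6t+1}$-model. There is a blocker $X$ with $|X|\le2t$ such that no essential edge has an end in $\Omega(X)$.*

**Proof.** Choose a minimum blocker $X$ with $\Omega(X)$ minimal. Let $X'$ be another minimum blocker. The neighbourhoods of $\Omega(X)\cup\Omega(X')$ and of $\Omega(X)\cap\Omega(X')$ are blockers. By submodularity of $|N(\cdot)|$, both are minimum. Thus $\Omega(X)\subseteq\Omega(X')$, and no minimum blocker meets $\Omega(X)$.

Let $e$ have an end $u\in\Omega(X)$, and drop the branch set containing $u$, if any. If $Y-e$ had a blocker smaller than $X$, adding $u$ would give a minimum blocker of $Y$ meeting $\Omega(X)$. So Lemma 3.1 applies to $Y-e$ and $Y$, and it gives a routing that avoids $e$. □

We can now state the structural theorem.

**Theorem 3.3** *For every $t$ there is $\kappa(t)>2t$ with the following property. Let $Y$ contain a routing of a demand of size $t$, and let $C_1,\dots,C_\kappa$ be disjoint connected subgraphs, where $\kappa=\kappa(t)$. Suppose that, whenever $|X|<\kappa$, the $C_j$ missed by $X$ lie in one component of $Y-X$. Then some $C_j$ is incident with no essential edge.*

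**Proof.** Suppose that each $C_j$ contains an end $v_j$ of an essential edge $e_j$. Below, "many" means a number that tends to infinity with $\kappa$.

Deleting the terminals from a routing leaves at most $t$ paths. Delete the terminals and the one-vertex paths from $Y$. Discard the $O(t)$ indices $j$ for which $C_j$ or $e_j$ meets a deleted vertex. After doubling $t$, we may thus assume that $D$ is a matching. The $C_j$ define a tangle of large order, which designates the component containing those missed by $X$.

*Step 1: a spare path.* Apply (T2) with $h=6t+1$. The first outcome contradicts Lemma 3.2. So some linkage avoids a large wall $W$, and no $v_j$ lies in $W$. A small vertex set misses a row of $W$ and some $C_j$, which then lie in one component. By Menger's theorem, many $v_j$ are joined to $W$ by disjoint paths.

The star-comb lemma says that many marked vertices of a tree include the leaves of a large subdivided star or the teeth of a large comb. Since $W$ is subcubic, the ends of our paths give a comb. We obtain a path $M\subseteq W$ and many disjoint paths $Q_j\ni v_j$ in $Y-V(M)$, joined by edges to distinct vertices $r_j$ of $M$.

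Choose a linkage $P$ in $Y-V(M)$ with the fewest edges outside the $Q_j$, and put $Y'=P\cup\bigcup Q_j$. Every cycle of $Y'$ has an edge that is essential in $Y'$. Both outcomes of (T2) would give a cycle with no such edge, the first by Lemma 3.2. So $Y'$ has no tangle of large order, and its treewidth is less than some $w=w(t)$.

*Step 2: nested separations.* In a tree decomposition of $Y'$ with bags of size at most $w$, each $Q_j$ occupies a subtree. Each node lies in at most $w$ of these subtrees, so many of them are pairwise disjoint. Mark a node in each and apply the star-comb lemma.

A large star is impossible, because every $v_j$ lies on $P$ and removing a bag leaves at most $t+w$ components of $P$. So there is a large comb. Among the subtrees that meet its spine, or among those that do not, many have pairwise disjoint projections on the spine. Cutting the spine between them gives a long nested sequence of separations of order at most $w$. Each *gap*, meaning the set of vertices strictly between two consecutive separators, contains some $Q_j$. Keep one $Q_j$ per gap. By the Erdős–Szekeres theorem, we may assume that the $r_j$ appear along $M$ in the same order.

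Let $\lambda$ be the largest order in the sequence, and divide the sequence into many long runs. If no run has $\lambda$ disjoint paths from its first separator to its last, Menger's theorem gives a separation of smaller order within each run. We then start again with these separations. This happens at most $w$ times. So we may assume that $\lambda$ disjoint paths, called *lanes*, cross the whole sequence. Each lane meets each separator exactly once.

*Step 3: avoiding an edge.* Divide the sequence into *stretches* of $\lambda(2\lambda+1)+1$ gaps. Add to each stretch the subpath of $M$ spanning its vertices $r_j$, and their edges to the $Q_j$. These subpaths are disjoint. We claim that each enlarged stretch is crossed by $\lambda$ disjoint paths that avoid one of its edges $e_j$.

If the lanes avoid such an edge, we are done. Otherwise one lane contains $2\lambda+1$ of them. Let $e$ be the middle one. Suppose that $e$ and a set $X$ of fewer than $\lambda$ vertices separate the two ends of the stretch. Then $X$ consists of one vertex on each other lane. So $X$ misses the lane of $e$ and misses $M$. It also misses some $Q_a$ with $e_a$ before $e$ on that lane, and some $Q_b$ with $e_b$ after $e$. We can bypass $e$ through $Q_a$, $M$ and $Q_b$, a contradiction. The claim follows from Menger's theorem.

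Concatenate these paths into $\lambda$ new lanes. They avoid an edge $e_j$ in every stretch.

*Step 4: splicing.* At the separator between two stretches, name each vertex by its new lane. Record which terminals lie to the left, and which terminal, if any, each separator vertex is. The edges of $P$ on the left form disjoint paths. Record also their pairs of ends and the separator vertices that are internal to them.

The number of possible records depends only on $t$, so two separators have the same record. Keep $P$ to the left of the first and to the right of the second. Between them, continue each path that ends at a nonterminal vertex of the first separator along its new lane. The result is a linkage for $D$ that avoids some $e_j$, a contradiction. □

# 4 Buying routines

**Lemma 4.1** *Fix $k$. Given a graph $R$ with costs $c$ and capacities $y$, one can find in expected polynomial time a spanning subgraph $Z$ of cost $O(\log^{O(k+1)}n)\,c\cdot y$ with the following property. If $|X|\le k$ and $R-X$ carries a unit flow from $u$ to $v$, then $u$ and $v$ are connected in $Z-X$.*

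**Proof.** We use induction on a bound $l$ for the number of vertices of $X$ that have degree at least 3 in $R$. The property can be tested in polynomial time, so success with high probability suffices.

We may assume that $R$ is connected. Take $T$ from (T3). Put into $Z$ each tree edge whose fundamental cut has capacity at least 1. These edges include the tree path from $u$ to $v$. Whenever a non-tree edge $e$ is selected, put both $e$ and $T[e]$ into $Z$. A $u$–$v$ path is the symmetric difference of the tree path and the fundamental cycles of its non-tree edges. So we may charge $c(T[e])$ to $e$ and treat $T$ as free. This multiplies $c\cdot y$ by $O(\log^3n)$.

If $l=0$, then $T-X$ has at most $k+1$ components. Select each edge with probability $\min(1,O(\log n)y_e)$. With high probability, each union of components that contains $u$ but not $v$ is left by a selected edge of $R-X$.

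For $l>0$, root $T$. At each vertex, call one child with a largest subtree *heavy*. The *rank* of a vertex is the number of non-heavy children on its root path, so it is at most $\log_2n$. For each rank $r$, do the following $O(\log n)$ times.

- Mark each vertex of rank $r$ with probability $1/2$.
- At each marked vertex, delete all edges except those to its parent and to its heavy child.
- Apply the case $l-1$ to the resulting graph $R'$, with capacity 1 on tree edges and $8(2k+3)^2y$ elsewhere.

Also apply the case $l-1$ to $R$ itself.

Let $x\in X$ have the smallest rank $r$ among the vertices of $X$ of degree at least 3. Call a component of $T-X$ *special* if it contains $u$, $v$ or a vertex of rank at most $r$. In the last case its top vertex is the root, a heavy child of a vertex of $X$, or a child of a vertex of $X$ of degree at most 2. So there are at most $2k+3$ special components.

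Decompose the flow into paths. A *segment* is a subpath between two distinct special components with no internal vertex in a special component. The pairs of components joined by segments of total value at least $(2k+3)^{-2}$ connect the component of $u$ to that of $v$. It suffices to connect each such pair.

Extend each segment of the pair along $T$ to the two top vertices. The extended segment survives in $R'$ if, in each extension, the first vertex of rank $r$ is unmarked (when there is one). Given that $x$ is marked, this has probability at least $1/4$. Hence, with probability at least $1/14$, the vertex $x$ is marked and an eighth of the value survives. Then $R'-X$ carries a unit flow between the top vertices, and $x$ has degree at most 2 in $R'$. The case $l-1$ connects them. □

From now on, to *buy* an edge $e$ is to add it to the solution and set $c_e=0$ and $y_e=1$. The notation $\tilde O$ hides constants and powers of $\log n$, and *bounded* means bounded by a constant. We work in a graph where $c\cdot y\le\Lambda$, with a parameter $\varepsilon>0$. An edge set is *cheap* if it costs $\tilde O(\Lambda/\varepsilon)$, and *light* if its $y$-value is $\tilde O(\varepsilon)$. We take $\varepsilon$ small enough that a light set contains no edge already bought.

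**Lemma 4.2** *Fix $\kappa$. For two disjoint vertex sets, one can either buy a cheap set of $\kappa$ disjoint paths between them, or separate them by fewer than $\kappa$ vertices and a light edge set.*

**Proof.** Give vertices capacity 1 and edges capacity $\kappa y/\varepsilon$. If there is a flow of value $\kappa$, integrality of minimum-cost flows gives $\kappa$ disjoint paths of cost at most $\kappa\Lambda/\varepsilon$. Otherwise take a minimum cut. □

The last routine either builds a clique model or surrounds given trees by many layers of bought trees.

**Lemma 4.3** *For all $h,m$ and $\eta>0$, there are $N$ and $s_0$ such that the following holds for every constant $s\ge s_0$. Let $B$ be a graph with at most $s$ disjoint bought trees, called clusters. By buying a cheap set and deleting a light set, one can obtain in polynomial time either*

(a) *a bought $K_h$-model in which every branch set contains a cluster, or*

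(b) *a set $X$ of at most $N$ vertices and a bounded family of disjoint bought trees in $B-X$, called fences. All but at most $N$ clusters are fences, and these clusters are called live. One also obtains a bounded random family of level functions $d:V(B)\setminus X\to\{0,\dots,m,\infty\}$ such that:*

1. *Each $d$ is constant on every fence. If $uv$ is an edge with $d(u)<\min(m,d(v))$, then $d(v)=d(u)+1$ and $u$ or $v$ lies in a fence.*
2. *The sets $\{d\le m\}$ are pairwise disjoint, and each meets at most $\eta s$ live clusters.*
3. *Each live cluster has level 0 for some $d$ with probability at least $1/2$.*

**Proof.** Let $\Delta=O(\Lambda\varepsilon^{-1}\log n)$ be the radius in (T5). Delete the edges of cost greater than $\Delta$, which form a light set. Let $p$ be $2m+1$ times the diameter bound in (T6).

Start with $X=\emptyset$ and with the clusters as fences. In each iteration, use (T5) to partition the vertices outside $X$ and the fences into *patches*. Fences and patches are called *tiles*, and contracting them gives the *tile graph*. We stop when every tile has at most $\eta s$ live clusters within distance $p$ in the tile graph.

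*When the process stops.* Delete the edges between patches. Assign each tile within distance $m$ of a live cluster to a nearest one, breaking ties by a fixed order. This gives connected regions, one for each live cluster. If their adjacency graph has a $K_h$-model, we realize it by buying at most $s^2$ paths of cost $O(m\Delta)$, and obtain (a).

Otherwise apply (T6) to that graph. Each part has at most $\eta s$ clusters, by the choice of $p$. The *core* of a part consists of the clusters whose ball of radius $m$ lies in the part. Let $d$ be the distance from the core in the tile graph, replaced by $\infty$ above $m$. Then $\{d\le m\}$ lies within the regions of the part, and (b) follows.

*When it does not stop.* We use constants $\theta_0<\theta_1<\dots<\theta_{2p+2}=\eta$, chosen below in decreasing order. Take a breadth-first tree of depth $p$ from a violating tile. Descending from the root, we find a tile $T$ and an *index* $j\in\{1,\dots,p+1\}$ such that the subtree of $T$ has more than $\theta_{2j}s$ live clusters, and each child subtree has at most $\theta_{2j-2}s$.

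For each tree edge leading from $T$ towards these clusters, buy an edge between the two tiles. In every patch involved, including $T$ if it is a patch, buy the subtree of its spanning tree that joins the ends of these edges, and make it a fence. The cost is $O(sp\Delta)$. Now $T$ is a fence. It is joined to each live cluster strictly below it by a bought path, called a *leg*, which meets $T$ only in its first vertex. Perform one of the following two *events*.

- *Split.* If some edge of $T$ has at least $\theta_{2j-1}s$ legs starting on each side, divide $T$ there into two fences. Put $\sigma=\theta_{2j-2}$.
- *Puncture.* Otherwise, there is $x\in T$ such that fewer than $\theta_{2j-1}s$ legs start in each component of $T-x$. Extend the legs to start at $x$, and move $x$ to $X$. Keep as fences those components of $T-x$ that meet a leg of any event. Put $\sigma=\theta_{2j-1}$.

A leg meets a fence in at most one subpath, so a bounded number of events leaves a bounded number of fences. Each event ends the life of at most one cluster. Legs stay within $X$ and the fences, so fences made later from patches avoid them. Call a leg without its first vertex *trimmed*. Then:

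(∗) At any time after an event, each fence meets at most $\sigma s$ of its trimmed legs.

*Many events give (a).* Consider $\lceil2h/\theta\rceil$ events with the same $\sigma$. Suppose that they have disjoint connected *centres*, and that each has at least $\theta s$ legs starting in its centre. Suppose also that the centres avoid the clusters that are still live, and that each centre meets at most $M\sigma s$ trimmed legs of each event. We claim that (a) holds if $\sigma$ is small in terms of $\theta,h,p,M$, and $s$ is large in terms of the number of events so far.

By double counting, some $h$ of the events have such legs to $\theta's$ common clusters, where $\theta'>0$ depends only on $\theta$ and $h$. At least half of these clusters are still live. Join each to its $h$ trimmed legs. At most $h^2M\sigma s$ of the resulting connected sets meet one of the $h$ centres.

Just after its event, a trimmed leg lies within $p+1$ fences. By (∗), it meets at most $(p+1)\sigma s$ trimmed legs of its own event or of any earlier one. A live cluster is itself a fence. So only $O(h^2p\sigma s^2)$ pairs of our connected sets intersect. By Turán's theorem, $h$ of them are pairwise disjoint and avoid the centres. Each is adjacent to all $h$ centres, and matching them with the centres gives (a).

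*Termination.* Suppose that the claim never yields (a). Apply it to punctures of index $j$, with the vertices $x$ as centres, $\theta=\theta_{2j}/2$ and $M=1$. This is allowed because $x$ lies in a fence before its puncture and is avoided by all later legs. For $\theta_{2j-1}$ small enough, the number of these punctures is therefore bounded.

Next we bound, by some $M_j$, the length of a run of consecutive splits of index at least $j$. Start from $M_{p+2}=0$. Put $a=\lceil2h/\theta_{2j-1}\rceil$ and $M_j=a^2(M_{j+1}+1)$. A run of length $M_j$ contains $a^2$ splits of index $j$. Their trees $T$ form a laminar family, so $a$ of them are disjoint or $a$ of them are nested.

In both cases we can choose pairwise disjoint halves of these $a$ trees as centres. At the end of the run, each centre is a union of at most $M_j$ fences. The claim applies with $\theta=\theta_{2j-1}$ and $M=M_j$, once $\theta_{2j-2}$ is small enough. So no such run exists.

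The total number of events is thus at most some $N$ independent of $s$. Choose $s_0$ last. □

# 5 Decomposition step

An *item* is a demand $D$ together with a routing $P$ and a weight. We maintain the following invariant.

$$\text{The items of one demand weigh at most 1, and those of them using an edge } e \text{ weigh at most } y_e.\tag{2}$$

Hence, discarding the items of a demand that use a given light set loses weight $\tilde O(\varepsilon)$.

A *job* consists of a subgraph $R$, a *boundary* $\partial\subseteq V(R)$ and a set of items. The vertices of $V(R)\setminus\partial$ are *interior*. Every item must have an interior terminal, and all its edges at interior vertices must belong to $R$. Let $I$ be the set of demands that have an item in the job, and let $\Lambda=\sum_{e\in R}c_ey_e$. To *reroute* an item is to replace $P$ by a routing made of edges of $P$ and bought edges of $R$. This preserves (2).

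A *cell* is a pair $(U,X)$ of disjoint subsets of $V(R)$. We use the following terms.

- Its *cut* $\delta(U,X)$ consists of the edges of $R$ from $U$ to $V(R)\setminus(U\cup X)$.
- Its *graph* consists of the other edges of $R$ with an end in $U$. It has boundary $X\cup(\partial\cap U)$ and interior $U\setminus\partial$.
- Its *complement* is $(V(R)\setminus(U\cup X),X)$.
- It is *apart* from $(U',X')$ if $U\cap(U'\cup X')=U'\cap(U\cup X)=\emptyset$.
- It is *nested* in $(U',X')$ if $U\subseteq U'$ and $U\cup X\subseteq U'\cup X'$.

A *cover* of an item is a set of pairwise apart cells such that $P$ avoids their cuts and every unbought edge of $P$ in $R$ has an end in one of their sets $U$. A cell of the cover is *full* if its interior contains all interior terminals of the item.

**Theorem 5.1** *Let $\kappa=\kappa(t)$. There is $\gamma=\gamma(t)>0$ such that, for every $\rho\in(0,1/4]$, there is $b=b(t,\rho)$ with the following property. Consider a job with items of total weight $w$ and with bounded boundary, where the bound affects only the hidden constants. In expected polynomial time one can buy a cheap set, discard and reroute items, and cover all remaining items, so that:*

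(i) *The expected remaining weight is at least $\gamma w-\tilde O(\varepsilon)|I|$.*

(ii) *Every cell has $|X|\le b$, every vertex lies in $O(\log n)$ of the sets $U$, and every demand uses $O(1)$ cells.*

(iii) *If a cell is full for items of $\omega|I|>0$ demands, then $\omega\le\rho$ and its boundary has size at most $\max(|\partial|,|\partial|/2+b)$.*

(iv) *For every vertex $u$ and every $\alpha>0$,*
$$\sum_{\text{cells with }u\in U}\omega^\alpha\le(\kappa+1)\rho^\alpha+2\sum_{i\ge0}\min\big(\rho,(t+2)2^{-i}\big)^\alpha.$$

The rest of this section is the proof.

## 5.1 Preparation

Put $k=2t$, $h=(k+1)^2$, $\kappa'=\kappa(2\kappa)$, $m=\kappa(2\kappa'+1)$ and $\eta=\rho/(6t+12)$. Take $N$ and $s_0$ from Lemma 4.3. Choose $\xi\le1/8$ so that $s=(t+2)/\xi$ is an integer at least $s_0$ and $3\xi(N/\eta+k)\le\rho/2$. Define

$$\mu(u)=\frac{|\{D\in I: u\text{ is an interior terminal of }D\}|}{|I|}+\frac{[u\in\partial]}{|\partial|}+\frac1n,$$

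omitting the middle term if $\partial=\emptyset$. The total weight is at most $t+2$.

Buy all edges of $R$ with $y_e\ge\varepsilon$. Discard the items with $c(P\cap R)>\Lambda/\varepsilon$, which weigh at most $\varepsilon$ per demand. We adopt two conventions.

- Whenever we delete a light set from $R$, we discard the items using it.
- The unbought edges inside a bounded vertex set now form a light set. We discard an item if it uses such an edge inside the set $X$ of one of its cells.

In particular, a cell and its complement cover every remaining item that avoids its cut.

Start with $X_0=\emptyset$ and run the following loop.

1. Apply Lemma 4.1 to $R-X_0$, with capacities $y/\varepsilon$ and up to $s$ failures, to obtain $Z$. Apply (T4) to $Z$ and $\mu$. Let $H$ be the union of $X_0$ and the head. Call the components of $Z-H$ of weight less than $\xi$ *small*. Take spanning trees of the connected sets that partition the other components as *clusters*.
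2. Suppose that some component of $R-H$ contains more than $|\partial|/4$ boundary vertices lying in small components. For every two boundary vertices in different small components, delete a minimum cut between them in $R-H$. Its value is less than $\varepsilon$. Set $X_0=H$ and restart.
3. Record $y^\circ=y$ and buy $Z$. Apply Lemma 4.2 to each pair of clusters in a common component of $R-X_0$. If a pair is separated, delete the light edges, add the separating vertices to $X_0$, and restart.

The sum of the squared weights of the components of $R-X_0$ is at most $(t+2)^2$. Each restart decreases it by at least $\xi^2$. So the loop ends, and $|H|$ is bounded in terms of $t$ and $\rho$ alone.

A *block* is the vertex set of a component of $R-H$ that contains a cluster. Any two clusters of a block are joined by $\kappa$ disjoint bought paths. We also have the following.

**Remark 5.2** *Let $U$ be a subset of a block that meets clusters of total weight at most $\rho$. Then $|\partial\cap U|\le|\partial|/2$, and at most $\rho|I|$ demands have an interior terminal that lies both in $U$ and in a cluster.*

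A demand with an interior terminal in $H$ is covered by $(V(R)\setminus H,H)$, which is not full. Demands whose interior terminals all lie in small components are treated in Section 5.2. For every other demand, fix an interior terminal in a cluster, called its *pivot*. Group these demands by the block $B$ of the pivot. Each group works on its own copy of $R$.

If $B$ has at most $\eta s$ clusters, use $(B,H)$ and its complement. Only the former can be full, and Remark 5.2 applies to it. There are at most $1/\eta$ other blocks. For each, apply Lemma 4.3 to $R[B]$, and continue with Section 5.3 or Section 5.4.

We shall twice use a family of cells that are pairwise nested or apart. Such a family forms a forest. To *prune* a cell $(U,X)$, choose some of its children $(U_i,X_i)$, including one with largest $\mu(U_i)$. Replace the cell by
$$\Big(U\setminus\bigcup(U_i\cup X_i),\ X\cup\bigcup X_i\Big).$$
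A cell without children is left unchanged.

**Remark 5.3** *The cut of a pruned cell lies in the cuts of the original cell and of the chosen children. Two pruned cells are apart, or the set $U$ of one contains that of the other. If a vertex lies in the sets $U$ of several pruned cells, the weights $\mu(U)$ of their originals decrease successively by a factor of at least 2. So there are $O(\log n)$ of them.*

## 5.2 Terminals in small components

Take a Gomory–Hu tree of $R-H$ with capacities $y^\circ$, contract its edges of value at least $\varepsilon$, and root it. Its nodes are classes of vertices. By Lemma 4.1, each class lies in one component of $Z-H$.

Each class defines a cell $(U,H)$, where $U$ is the union of the classes in its subtree. Its cut has value less than $\varepsilon$. Prune a heaviest child and all children whose sets $U$ meet $\partial$. The cut remains light, and all vertices of $\partial$ left in $U$ belong to the class itself.

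For a demand $D$, take the maximal pruned cells among those of the classes of its interior terminals. Let $A_D$ be the union of their sets $U$, and let $L_D$ be the union of their cuts. These classes have weight less than $\xi$, so (iii) holds. Moreover, $\omega$ is at most the weight of the original cell. Discard the items that use $L_D$.

The *remainder* of an item consists of its edges in $R$ with no end in $A_D$. It splits into paths between vertices of $H\cup\partial$, with no internal vertex in $H\cup\partial$. Its *trace* is the multiset of their pairs of ends, and there are boundedly many traces. Any remainder with the same trace that avoids $A_D$ can replace it. An *entry* of a remainder is a vertex adjacent to $H$ in it, and there are boundedly many entries.

Colour each pruned cell red with probability $1/(2\log_2n)$. An item *fits* the colouring if its own cells are red and no red set $U$ contains one of its entries. By Remark 5.3, this has probability $\Omega(\log^{-t}n)$. With $\tilde O(1)$ independent colourings, each item fits one with probability at least $1/2$. Discard the others.

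Group the items by trace and first fitting colouring. In a group of weight $w'$, choose one item with probability proportional to its weight, and buy its remainder. Consider another item of the group, with demand $D$. The bought remainder starts outside $A_D$ and cannot enter $A_D$ from $H$. So it avoids $A_D$ unless it uses $L_D$. By (2), this happens with probability at most $|I|\,y^\circ(L_D)/w'$.

Reroute the items for which the replacement works, and discard the rest. The expected loss is $O(\varepsilon)|I|$ per group. All remaining items are now covered.

## 5.3 Blocks with fences

Suppose that Lemma 4.3 gives (b). Cover the items whose pivot lies in a non-live cluster by the single cell $(V(R),\emptyset)$, common to all blocks. This cell has $\omega\le3\xi N/\eta\le\rho$. Discard each other item whose pivot has level 0 for no $d$.

Apply Lemma 4.2 in $R$ to each pair of fences in turn, deleting the light sets found. Call a pair *linked* if paths were bought for it. Let $X_1$ consist of $H$, the set $X$ of Lemma 4.3 and all the separating vertices. Items with their pivot in $X_1$ are covered by $(V(R)\setminus X_1,X_1)$, which is not full.

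A *sector* is the union of all components of $R-X_1$ that meet exactly the same nonempty set of fences. There are boundedly many sectors, and the fences meeting a sector are pairwise linked.

Let $S$ be an edge-minimal bought spanning subgraph that contains all fences and $\kappa$ disjoint paths for each linked pair. Fix such a linkage for each pair. Choose $\kappa$ disjoint *windows* $[l,l+2\kappa']$ in $\{0,\dots,m-1\}$.

**Claim 1.** *For each $d$ and each window, a bounded set $X'$ separates $\{d\le l\}$ from $\{d\ge l+2\kappa'\}$ in $S[B]-X_1$.*

Every path between these sets meets at least $\kappa'$ fences, by property 1 of Lemma 4.3. So it contains an edge that belongs to no fence. By minimality of $S$, this edge is essential in $S$ for one of the fixed linkages. Among sufficiently many disjoint such paths, $\kappa'$ would meet the same fences and contain an essential edge of the same linkage. A set of fewer than $\kappa'$ vertices misses one of these fences, so Theorem 3.3 would be contradicted. Menger's theorem proves the claim.

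For each $d$, sector $\Sigma$ and window, let $U$ be the set of vertices reachable in $S[\Sigma]-X'$ from its vertices of level at most $l$. Then $U\subseteq\{d<l+2\kappa'\}$. Form the cell $(U,X_1\cup X')$.

Reroute each item so that all its edges outside $S$ are essential in $P\cup S$. This is done by deleting such edges one at a time, using (T1). The pivot determines $d$ and $\Sigma$.

**Claim 2.** *For some window, $P$ avoids the cut of the corresponding cell.*

Suppose that in every window $P$ has a cut edge $e=uu'$ with $u\in U$. Then $u'\in\Sigma$, $d(u')>l$ and $e\notin S$. So $e$ is essential, and $d(u)\ge l$.

If $d(u)=l$, then $e$ has an end in a fence. Let $C$ be this fence. Otherwise $u$ is joined to level $l$ by a path of $S[\Sigma]$ within the window. This path changes level, so it meets a fence. Let $C$ be the union of the path and the fence.

The $\kappa$ subgraphs $C$ are disjoint, since they lie in disjoint windows. Each is incident with an essential edge and contains a fence that meets $\Sigma$. These fences are pairwise linked, which contradicts Theorem 3.3 in $P\cup S$. The claim follows.

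Cover the item by this cell and its complement. The pivot is not interior to the complement, so only the cell itself can be full. Its set $U$ meets at most $\eta s+N$ clusters, so Remark 5.2 gives (iii). Each vertex lies in at most $\kappa$ of these sets $U$.

## 5.4 Blocks with a clique model

Suppose that Lemma 4.3 gives (a). Choose a *representative* vertex in each branch set, and divide the branch sets into $k+1$ teams of size $k+1$. For each team, let $R^+$ be $R$ with a new vertex $z$, joined to the representatives of the team by dummy edges treated as bought.

Let $Z_0$ be the bought subgraph of $R$. For $j=0,\dots,k$, let $y_j$ be the current capacities. Apply Lemma 4.1 with capacities $y_j/\varepsilon$ to $R$ and to every $R^+$, and buy the results. Let $Z_{j+1}$ be the new bought subgraph of $R$. Thus:

(∗∗) If $|X|\le k$ and $X$ separates $u$ from $v$ in $Z_{j+1}$, then some edge set $L(X,u,v)$ of $y_j$-value less than $\varepsilon$ separates them in $R-X$. This set avoids $Z_j$. The same holds in $R^+$, with the dummy edges added to $Z_j$ and $Z_{j+1}$.

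Now choose $j$ and a team uniformly at random. Toss a fair coin for every set of at most $k$ vertices. Let $W$ consist of $z$ and of all important sets of $Z_{j+1}$, with the dummy edges, whose neighbourhood shows heads.

*The cells.* Call a cell $(U,X)$ of $R^+$ *admissible* if $X\cap W=\emptyset$ and $z\notin U$. Its *value* is $|X|+y_j(\delta(U,X))/\varepsilon$. For each $v\in W\setminus\{z\}$, find by a maximum flow the smallest admissible cell of minimum value with $v\in U$. Keep it if its value is less than $k+1$.

The value is submodular and posimodular on the pairs $(U,U\cup X)$; see [10]. Consider the cells of two vertices. If one of the sets $U$ contains both vertices, submodularity and minimality show that the cells are nested. Otherwise, posimodularity and minimality show that they are apart.

Prune only a heaviest child of each cell. For $v\in W$, let $S(v)$ be the pruned version of the smallest kept cell whose set $U$ contains $v$, if there is one. Its set $U$ still contains $v$. Its set $X$ avoids $W$ and has at most $2k$ vertices.

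The set $U$ of a kept cell meets at most $k$ clusters of $B$. Indeed, its cut contains no dummy edge and no edge of $Z_j$, and its set $X$ misses a branch set of the team. That branch set is adjacent to $z$, so it lies outside $U$. It contains a cluster, which is joined to every other cluster of $B$ by $\kappa>k$ disjoint paths of $Z_0$. So every cluster missed by $X$ lies outside $U$.

*Rerouting an item.* Replace each path of $P-E(R)$ between consecutive vertices of $\partial\cup V(D)$ by an auxiliary edge. For a given demand there are boundedly many outcomes. Let $Y_i$ consist of $Z_i$ and these auxiliary edges.

The minimum weight of a blocker of $Y_i$ is nondecreasing in $i$ and at most $k$. With probability at least $1/(k+1)$, it is the same for $Y_j$ and $Y_{j+1}$. Choose a minimum blocker $X$ of $Y_{j+1}$ by a fixed rule. It is then also a minimum blocker of $Y_j$. With conditional probability at least $1/(k+1)$, it misses all branch sets of the team. Discard the item if either event fails.

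Let $Q$ consist of $\partial$, the representatives and the terminals in $R$. Discard the item if it uses $L(X,u,v)$ for some $u,v\in Q$ separated by $X$ in $Z_{j+1}$. This involves boundedly many light sets per demand.

Now any two vertices of $Q\cup V(D)$ that are connected in $(Y_j\cup P)-X$ are connected in $Y_{j+1}-X$. Hence $X$ is a blocker of $Y_j\cup P$. Lemma 3.1 gives a new routing $P'\subseteq P\cup Z_j$.

Let $Q'$ consist of the vertices of $Q\setminus X$ that are connected to a terminal in $Y_{j+1}-X$. Every unbought edge of $P'$ in $R$ has an end that is joined to $Q'$ by a path of $\big((P\cap R)\cup Z_j\big)-X$. Let $A_0$ be the union of the components of $Z_{j+1}-X$ that meet $Q'$. It contains no representative of the team.

*Covering the item.* Work in $Z_{j+1}$ with the dummy edges. Let $A\supseteq A_0$ be maximal subject to three conditions: every component of $A$ meets $A_0$, $z\notin A\cup N(A)$, and $|N(A)|\le k$.

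Each component $C$ of $A$ is important. Otherwise, a witness $C'\supsetneq C$ would satisfy $|N(C')\setminus N(C)|\le|N(C)\cap C'|$, and $A\cup C'$ would contradict maximality. By maximality again, no important set meeting $N(A)$ has its neighbourhood inside $N(A)$.

Suppose that all subsets of $N(A)$ show heads, and that the neighbourhoods of all important sets meeting $N(A)$ show tails. By (T7), this has probability at least $2^{-2^k-k4^k}$. Discard the item otherwise. We then have $A\subseteq W$ and $N(A)\cap W=\emptyset$. For $v\in Q'$, apply (∗∗) in $R^+$ to $N(A)$, $v$ and $z$. This gives an admissible cell of value less than $k+1$, so $S(v)=(U_v,X_v)$ is defined.

Every $x\in X_v\setminus X$ lies outside $A_0$, so $X$ separates it from $v$ in $Z_{j+1}$. Discard the item if $P$ uses $L(X,v,x)$ for such an $x$, or if it uses the cut of $S(v)$. Again this involves boundedly many light sets per demand. Now every path of $\big((P\cap R)\cup Z_j\big)-X$ that starts at $v$ stays in $U_v$. Hence the maximal cells $S(v)$ with $v\in Q'$ cover $P'$.

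Finally, replace each of these cells by $(U_v\cap B,(X_v\cap B)\cup H)$, and add the complement of $(B,H)$. These cells are pairwise apart, and by our second convention they still cover the item. The complement of $(B,H)$ is not full. The other cells satisfy (iii) by Remark 5.2, and their $\omega$ is at most the weight of the original cell.

## 5.5 End of the proof

Apart from an expected loss of $\tilde O(\varepsilon)|I|$, every item is kept with probability at least
$$\gamma=(k+1)^{-2}\,2^{-2^k-k4^k}.$$
This proves (i). The sizes of all sets $X$ were bounded in terms of $t$ and $\rho$ alone. The cells come from boundedly many pruned families and boundedly many further cells, which gives (ii). Property (iii) was checked in each case.

For (iv), a vertex lies in the following full cells: the cell $(V(R),\emptyset)$, cells of the pruned family of Section 5.2, and cells of its own block. The last are at most $\kappa$ in number or come from one pruned family. Remark 5.3 gives the bound. □

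# 6 Rounding algorithm

**Proof of Theorem 2.1.** We obtain exponent $4\alpha$, which suffices. Since $\gamma$ does not depend on $\rho$, we can choose $\rho$ so small that the right-hand side of Theorem 5.1(iv) is at most $1/(8t)$ and $\rho^\alpha\le\gamma^{2^t}$.

The initial items are given by $x$ and have total weight $q$. Number the terminals of each demand. Every job will have a *label* $J\subseteq\{1,\dots,t\}$, which is the set of indices of the interior terminals of each of its items. We start with at most $t$ jobs, each with $R=G$ and $\partial=\emptyset$.

To process a job, apply Theorem 5.1. Then treat each cell as follows.

- Group the items that have a terminal in its interior by their new label. Each group forms a child job, with the graph and boundary of the cell.
- Each other item that uses the cell meets its graph in paths between boundary vertices. Let $\Lambda'$ be the value of $c\cdot y$ on this graph. Discard the items whose paths cost more than $\Lambda'/\varepsilon$. For each of the boundedly many traces, buy the paths of one item and reroute the others along them.

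By (ii), these purchases are cheap in total and the loss is $O(\varepsilon)$ per demand. A discarded item is removed from all its jobs.

No edge of one pending job of an item is incident with an interior vertex of another. So rerouting in one job keeps the others valid. Moreover, every unbought edge of the item lies in one of its pending jobs. By (ii) and (iii), a job with label $J$ has at most $(t-|J|+2)b$ boundary vertices, so Theorem 5.1 always applies.

From a job to a child, either the label shrinks or $|I|$ is multiplied by at most $\rho$. The depth is therefore at most $t+\log q/\log(1/\rho)$. At the end, every surviving item uses only bought edges.

*Overlap of jobs.* Give a job the potential $\phi=|I|^\alpha L^{|J|}$, where $L$ is a large multiple of $\log n$. By (ii) and (iv), the children whose set $U$ contains a given vertex have total potential at most
$$\phi\left(\frac1{8t}+\frac{2^t\,O(\log n)}{L}\right)\le\frac{\phi}{4t}.$$
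An edge of a child has an end in $U$, and a demand of a child has a terminal in $U$. So the children containing a given edge or demand have total potential at most $\phi/2$. Since $\phi\ge1$, each edge and each demand occurs in $\tilde O(q^\alpha)$ jobs. Hence the number of jobs is polynomial, and the total cost is $\tilde O(q^\alpha/\varepsilon)\,c\cdot y$.

*Surviving weight.* Process the jobs in rounds, one for each depth and label. The pending jobs of an item have disjoint labels, so an item occurs in at most one job per round. By (i), the expected final weight is at least
$$\gamma^{2^t(t+1+\log q/\log(1/\rho))}\,q-\tilde O(\varepsilon q^{1+\alpha})=\Omega(q^{1-\alpha})-\tilde O(\varepsilon q^{1+\alpha}).$$
Choose $\varepsilon=q^{-2\alpha}/\operatorname{polylog}n$ so that the second term is at most half of the first. One run then costs $\tilde O(q^{3\alpha})\,c\cdot y$ and satisfies $\Omega(q^{1-\alpha})$ demands in expectation.

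A run satisfies at most $q$ demands, so it reaches half of this bound with probability $\Omega(q^{-\alpha})$. Repeat from the original $(x,y)$ until one does, keep only that run, and continue with the unsatisfied demands. After $O(q^\alpha\log 2q)$ kept runs, all demands are satisfied. The total cost is $\tilde O(q^{4\alpha})\,c\cdot y$. □

# 7 Concluding remarks

For every fixed number of terminals per demand, we have shown that the Multiple Steiner TSP with Order constraints on undirected graphs has subpolynomial integrality gap in formulation (1), and an $O(n^\alpha)$-approximation for every $\alpha>0$. The proof applies equally to all demands of bounded size. It gives no bound for the relaxation of the edge formulation in [3]. Its constants come from graph minor theory and Ramsey arguments, and are far too large for computation.

Whether the ratio can be made polylogarithmic on general graphs remains open. Our method loses a constant factor at each level of the recursion, and such a result would have to avoid this loss.
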